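# Crosstalk-Free Switched Probing for Projected Primal-Dual Zeroth-Order Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many decision variables one switched waveform can probe without crosstalk. The projected primal-dual zeroth-order dynamics (P-PDZD) of Chen, Poveda and Li runs a single waveform at $n$ frequencies, and we show that its projection requires the resulting signals to be orthogonal. With integer frequencies, the largest one can be $n$ for sinusoids but must be at least $2^{n-1}$ for square waves. We prove that no $\pm1$ waveform with finitely many switches reduces it to a polynomial in $n$. A square wave with dead time does: for almost every choice of its two switching parameters, the optimal value is $n^{2+o(1)}$. No step waveform attains the linear growth of the sinusoid. An explicit design gives 18 orthogonal signals with top frequency 1031, where square waves need 131072.

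## I. Introduction

This paper studies the choice of probing signals in model-free optimization with hard constraints. The P-PDZD [1] perturbs each variable with the same waveform at its own frequency, demodulates the measured output, and passes the resulting gradient estimate through a projection. Its analysis assumes that the probing signals are orthogonal. Its experiments use square waves, which suit switched actuators. These two choices raise a question: *how wide a frequency range does a switched waveform need to supply $n$ orthogonal signals, and which waveforms need the least?*

Non-sinusoidal probing is well established in extremum seeking (ES). The effect of the waveform on convergence is studied in [2], and discontinuous dithers are treated in [3]. Recent work covers projected dynamics [4] and separately designed demodulators [5]. To our knowledge, this literature does not quantify the frequency range that orthogonality of a general switched waveform requires.

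A second line of work concerns the dilates $d(kt)$ of a periodic function. Orthogonality of *all* dilates is described through Dirichlet series [6], [7], and correlations are bounded from above by GCD sums [8]. The correlation of two square waves is classical; see [9] for a recent discrete version. It leads to the Rademacher frequencies $1,2,4,\dots$, which grow exponentially. These results do not say how dense an orthogonal *subfamily* can be.

Our contributions are as follows.

1. *(Necessity).* Any nonzero correlation makes the P-PDZD miss the optimum of some strongly convex problem by a fixed margin. The square-wave frequency rule of [1] does not prevent this.
2. *(Three Levels).* For almost every square wave with dead time, the optimal frequency range is $n^{2+o(1)}$. We also give an explicit design.
3. *(Two Levels).* Every $\pm1$ waveform with finitely many switches needs a superpolynomial range. Within a polynomial range, its crosstalk is at best of the same order as that of the square wave.
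4. *(General Limit).* Every step waveform needs a range of at least $n^{1+c}$, where $c>0$ depends only on its number of switches.

Section II sets up the problem. Section III presents the three-level design, and Section IV gives the lower bounds. Section V contains an example and Section VI concludes. The main proofs are in the Appendix.

**Notations.** Let $\mathbb T=\mathbb R/\mathbb Z$ and $[N]=\{1,\dots,N\}$. The distance from $x$ to $\mathbb Z$ is $|x|_{\mathbb T}$. Norms and inner products are Euclidean for vectors and those of $L^2(\mathbb T)$ for functions. $\Omega(b)$ counts the prime factors of $b$ with multiplicity.

## II. Problem Formulation and Motivating Examples

### A. Problem Formulation

A *waveform* is a measurable $d:\mathbb T\to[-1,1]$ with mean zero and power $\eta_d=\|d\|^2>0$. A *step waveform* is piecewise constant with finitely many switches per period, and it is *binary* if its values are $\pm1$.

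The frequencies in [1] have rational ratios, so we scale them to integers. A *plan* is a set of distinct positive integers $\kappa_1,\dots,\kappa_n$. Put $\mathbf d(t)=(d(\kappa_it/\epsilon_\omega))_{i\in[n]}$. The primal part of the P-PDZD is

$$
\dot x=k_x\big[\mathrm{Proj}_{\hat{\mathcal X}}(x-\alpha_x\xi)-x\big],\qquad
\epsilon_g\dot\xi=-\xi+\frac{L(x+\epsilon_a\mathbf d(t),\lambda)}{\epsilon_a\eta_d}\,\mathbf d(t). \tag{1}
$$

Here $L$ is the Lagrangian, and $\hat{\mathcal X}$ is the feasible set $\mathcal X$ shrunk by $\epsilon_a$. By Taylor expansion, the last term has period average $\Gamma\nabla_xL+O(\epsilon_a)$, where

$$
\Gamma_{ij}=\Gamma(\kappa_i,\kappa_j)=\frac1{\eta_d}\int_0^1d(\kappa_it)\,d(\kappa_jt)\,dt .
$$

We call the off-diagonal entries *crosstalk*. A plan is *orthogonal* if $\Gamma=I$.

**Proposition 1.** *(Necessity of Orthogonality).* Suppose $\rho=\Gamma_{12}\ne0$. Consider
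$$f(x)=x_1+\frac{\|x\|^2}{2n},\qquad \mathcal X=[0,1]\times[-1,1]^{n-1},$$
with no inequality constraints, so that $L=f$ and the minimizer is $0$. For all $k_x,\alpha_x,\epsilon_g>0$, all $0<\epsilon_a\le\eta_d|\rho|/4$ and all sufficiently small $\epsilon_\omega$, every solution of (1) with $x(0)\in\hat{\mathcal X}$ satisfies
$$\limsup_{t\to\infty}\|x(t)\|\ge|\rho|/4 .$$

**Remark 1.** The projection causes this error. The matrix $\Gamma$ is always positive definite, since in any linear combination of dilates the lowest harmonic cannot cancel. Without constraints, $\Gamma$ therefore acts only as a preconditioner. If $\Gamma=I$, the average system agrees with the sinusoidal one up to $O(\epsilon_a)$.

We use no stability theorem from [1]. Those theorems need more than convexity: for $\min x$ subject to $-x\le0$ on $[-1,1]$, the primal-dual gradient dynamics circles the saddle point.

The quantity we study is

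$$
N_d(n)=\min\{N:\ [N]\text{ contains an orthogonal plan of size }n\},
$$

with $\min\emptyset=\infty$. It counts the cycles of the fastest signal in one common period. At a fixed actuator speed, it is thus proportional to the period over which the cross terms cancel.

Our basic tool is a standard Fourier computation. Define the *fold* of $d$ by $v_a(t)=\sum_{k=0}^{a-1}d((t+k)/a)$.

**Lemma 1.** If $\gcd(a,b)=1$, then for every positive integer $\gamma$,
$$
\Gamma(\gamma a,\gamma b)=\frac{\langle v_a,v_b\rangle}{\eta_d\,ab}. \tag{2}
$$
If $d$ is a step waveform with jumps $\Delta_j$ at points $t_j$, then $v_a$ is the mean-zero step function with jumps $\Delta_j$ at $at_j$, where coincident jumps add.

*Proof.* We have $\hat v_a(k)=a\hat d(ak)$. By Parseval's identity, $\eta_d\Gamma(\gamma a,\gamma b)=\sum_k\hat d(bk)\overline{\hat d(ak)}$, which gives (2). The second claim follows from $\hat d(k)=(2\pi ik)^{-1}\sum_j\Delta_je^{-2\pi ikt_j}$ for $k\ne0$. ∎

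### B. Motivating Examples

*1) Sinusoid.* Every plan is orthogonal, so $N_d(n)=n$.

*2) Square Wave.* Let $s=1$ on $[0,\frac12)$ and $s=-1$ on $[\frac12,1)$. Its fold is $s$ for odd $a$ and $0$ for even $a$. For coprime $a,b$, the crosstalk is therefore $1/(ab)$ if both are odd, and $0$ otherwise. A plan is orthogonal exactly when its elements have distinct 2-adic valuations, so $N_s(n)=2^{n-1}$.

*3) The Plan of [1].* The rule in [1] only forbids one frequency from being an odd multiple of another. It admits the pair $(3,5)$, whose crosstalk is $1/15$. The frequencies simulated there are proportional to $(9,14,19,24,29,34,39)$. Seven of their pairs are correlated, and the largest crosstalk is $\Gamma(9,39)=1/39$.

## III. Three-Level Probing Signal Design

### A. Square Waves with Dead Time

Consider the quasi-square wave

$$
d_{\phi,\theta}(t)=\tfrac12\big[s(t-\phi)-s(t-\phi-\theta)\big].
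$$

For $0<\theta<\frac12$, it equals $1$ on $[\phi,\phi+\theta)$, equals $-1$ on the opposite arc, and is zero elsewhere. Its power is $2\theta$, and $\theta=\frac12$ gives a square wave.

For odd $b$, Lemma 1 gives $v_b=d_{b\phi,b\theta}$. Choose $\sigma_b\in[-\frac12,\frac12)$ with $\sigma_b\equiv b\theta \pmod 1$, and let $A_b$ be the arc between $b\phi$ and $b\phi+\sigma_b$. Then

$$
v_b=\operatorname{sgn}(\sigma_b)\big(\mathbf 1_{A_b}-\mathbf 1_{A_b+1/2}\big). \tag{3}
$$

Hence pairwise coprime odd frequencies are orthogonal whenever their arcs are disjoint modulo $\frac12$. The arc $A_b$ can be very short even when the waveform has nearly full power.

**Proposition 2.** *(Explicit Design).* Let $H\ge2$, let $M\ge H^2$ be an even integer, and set
$$\phi=\frac1{4H},\qquad \theta=\frac12-\frac1{2M}.$$
Then $\eta_d=1-1/M$, and every set of pairwise coprime odd integers in $[M-H,M+H]$ is an orthogonal plan.

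*Proof.* Write $b=M+z$ with $z$ odd and $|z|\le H$. Then $\sigma_b=-z/(2M)$. After translation by $-M\phi$, the arc $A_b$ starts at $z/(4H)\in[-\frac14,\frac14]$ and extends toward $0$ without crossing it. Its length is at most $1/(2H)$, and the starting points are at least $1/(2H)$ apart. So the arcs are disjoint modulo $\frac12$, up to endpoints. ∎

By Chebyshev's estimate, $[H^2,2H^2]$ contains at least $cH^2/\log H$ primes. It is covered by $O(H)$ such windows, so one window contains at least $c'H/\log H$ primes. This gives $n$ orthogonal signals with top frequency $O(n^2\log^2n)$.

### B. One Waveform for All Dimensions

The waveform above depends on $n$. The next theorem shows that a fixed waveform suffices, and identifies the exact exponent.

**Theorem 1.** *(Quadratic Frequency Range).* For almost every $(\phi,\theta)\in\mathbb T\times(0,\frac12)$, the waveform $d=d_{\phi,\theta}$ satisfies

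$$
n^{2-o(1)}\le N_d(n)\le O(n^2\log^3n).
$$

Such waveforms lie arbitrarily close to the square wave. The lower bound covers all plans, including those whose frequencies share factors, and this is the main difficulty. By (2), two frequencies are compared only after their gcd is removed, so overlapping arcs need not cause crosstalk.

## IV. Performance Limits of Switched Probing

### A. Binary Waveforms

An odd fold of a binary waveform is a sum of an odd number of signs, so it never vanishes. This rules out the localization used in (3).

**Theorem 2.** *(Crosstalk Floor).* There are absolute constants $C,N_0$ with the following property. Let $d$ be binary with $S$ switches, and let $N\ge N_0$. If a plan in $[N]$ has size $n$ with

$$
\log n>C\,\frac{\log N}{\log\log N}\,\log(S\log\log N),
$$

then two of its frequencies have $|\Gamma|\ge1/(4SN^2)$. In particular, for fixed $d$, some $c>0$ and all large $n$,

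$$
N_d(n)\ge n^{\,c\log\log n/\log\log\log n}.
$$

The order $N^{-2}$ is sharp. Square waves at the primes in $(N/2,N]$ give about $N/(2\log N)$ signals with crosstalk at most $4/N^2$. The theorem also fails if infinitely many switches are allowed.

**Proposition 3.** For every nondecreasing function $\chi(N)\to\infty$, there is a measurable $\pm1$ waveform that has an orthogonal plan in $[N]$ of size at least $N/\chi(N)$ for all large $N$.

### B. General Step Waveforms

**Theorem 3.** *(No Linear Range).* Let $d$ be a step waveform with $S$ switches and arbitrary levels.

(a) $N_d(n)\ge n^{1+1/(2S)-o(1)}$.

(b) Every orthogonal plan of pairwise coprime integers in $[N]$ has size $O_d(\sqrt N)$.

**Remark 2.** These bounds concern the architecture of [1], in which one waveform is dilated and used for both probing and demodulation. They do not cover Walsh functions, individual phase offsets, or separate demodulators. They are also bounds on *exact* cancellation. If crosstalk of order $N^{-2}$ is acceptable, square waves at prime frequencies suffice.

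## V. Numerical Example

The values here follow from the formulas above, without simulation. Take $H=31$ and $M=1000$ in Proposition 2, so that $\phi=1/124$ and the dead time is $0.1\%$ of the period. The window contains the primes

$$971,\ 977,\ 983,\ 991,\ 997,\ 1009,\ 1013,\ 1019,\ 1021,\ 1031$$

and the composites

$$7\cdot139,\quad 11\cdot89,\quad 3^2\cdot109,\quad 5\cdot197,\quad 23\cdot43,\quad 17\cdot59,\quad 19\cdot53,\quad 13\cdot79 .$$

These 18 integers are odd and pairwise coprime, so their crosstalk is exactly zero. Square waves at the same frequencies have crosstalk of about $10^{-6}$. An orthogonal square-wave plan of this size needs a top frequency of $2^{17}=131072$.

## VI. Conclusion

The projection in the P-PDZD makes orthogonality necessary, and its cost depends sharply on the waveform. The frequency range is linear for sinusoids, has exponent two for almost every square wave with dead time, and is superpolynomial for every binary step waveform.

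Two questions remain open. We have not excluded an exceptional step waveform with exponent below two, although Theorem 3 shows that it would need frequencies with common factors. For binary waveforms, a gap remains between Theorem 2 and the exponential range of the square wave.

## Appendix: Lemmas and Proofs

### A. Proof of Proposition 1

The box $\hat{\mathcal X}$ is forward invariant, so $x(t)$ is Lipschitz with a constant independent of $\epsilon_\omega$. The input to the filter for $\xi_2$ is bounded, periodic in time and Lipschitz in $x$. Since $f$ is quadratic, its period average at fixed $x$ is

$$
\bar u(x)=\rho+\frac{(\Gamma x)_2}{n}+e,\qquad |e|\le\frac{\epsilon_a}{2\eta_d}\le\frac{|\rho|}8 .
$$

Split the filter's convolution integral into periods, and freeze $x$ and the exponential kernel on each. This shows that $\xi_2$ differs from the filtered value of $\bar u(x(t))$ by a decaying transient plus $O(\epsilon_\omega)$, uniformly in time.

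Suppose that $\|x(t)\|<|\rho|/4$ for all large $t$. Since $|(\Gamma x)_2|\le n\|x\|$, for small $\epsilon_\omega$ we eventually have $|\xi_2-\rho|\le|\rho|/2$. Also $|x_2|\le\frac14$, and the second factor of $\hat{\mathcal X}$ contains $[-\frac34,\frac34]$. Therefore

$$
-\operatorname{sgn}(\rho)\,\dot x_2\ge k_x\min\{\alpha_x|\rho|/2,\ 1/2\}
$$

for all large $t$. This contradicts the boundedness of $x$. ∎

### B. Auxiliary Lemmas

We use the theorem of Park and Pham [10, Theorem 1.1]. Let $\mathcal F$ be a nontrivial increasing family of subsets of a finite set, whose minimal members have size at most $\ell$, with $\ell\ge2$. Let $p_c$ be the density at which a random subset belongs to $\mathcal F$ with probability $\frac12$. There is an absolute constant $K_0$ such that, whenever $p\le p_c/(K_0\log\ell)$, some family $\mathcal G$ satisfies $\sum_{T\in\mathcal G}p^{|T|}\le\frac12$ and every member of $\mathcal F$ contains a member of $\mathcal G$.

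**Lemma 2.** Let $N\ge16$ and $r\ge2$. Suppose $B\subset\{2,\dots,N\}$ has no $r$ pairwise coprime elements. Then there is a set $G$ of integers greater than 1, each dividing some element of $B$, such that every element of $B$ has a divisor in $G$ and

$$
\sum_{m\in G}R^{-\Omega(m)}\le\tfrac12,\qquad R=C_0\,r\log\log N ,
$$

where $C_0$ is an absolute constant.

*Proof.* We may assume $B\neq\emptyset$. Let $\mathcal F$ consist of the sets of primes in $[N]$ that contain all prime factors of some element of $B$. We can take $\ell=\log_2N$.

Color the primes independently and uniformly with $2r$ colors. If $p_c\le1/(2r)$, the expected number of color classes in $\mathcal F$ is at least $r$. Some coloring would then yield $r$ pairwise coprime elements. Hence $p_c>1/(2r)$.

Apply the theorem with $p=1/R$ and replace each $T\in\mathcal G$ by its product. The weight bound excludes $T=\emptyset$. Finally, discard the products that divide no element of $B$. ∎

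For large $N$, put $y=\sqrt{\log N}$. Call a positive integer *rough* if it has no prime factor at most $y$. A rough integer $b$ is odd and satisfies $\Omega(b)\le\log b/\log y$.

**Lemma 3.** Every plan of size $n$ in $[N]$ contains a set $hB$, where $B$ consists of rough integers and
$$n\le(1+\log_2N)^y|B|=N^{o(1)}|B|.$$
The sets $B$ and $hB$ have the same crosstalk.

*Proof.* Classify the frequencies by the exponents of the primes up to $y$, take the largest class, and use (2). ∎

**Lemma 4.** Let $K$ be a positive integer and $V>0$. Suppose $r$ functions on $\mathbb T$ have total variation at most $V$ and squared norm at least $V^2/(2K)$. Then their normalizations $u_i$ satisfy
$$\sum_{i,j}\langle u_i,u_j\rangle^2\ge \frac{r^2}{4K}.$$

*Proof.* Let $P$ average over each of $K$ equal arcs. On an arc where $v$ has variation $V_I$, its variance is at most $V_I^2/4$. Thus $\|v-Pv\|^2\le V^2/(4K)$, and so $\|Pu_i\|^2\ge\frac12$. For $F=\sum_iu_i\otimes u_i$, we obtain

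$$
\frac r2\le\operatorname{tr}(PF)\le\sqrt K\,\|F\|_{\rm HS},\qquad \|F\|_{\rm HS}^2=\sum_{i,j}\langle u_i,u_j\rangle^2 .\qquad∎
$$

### C. Proof of Theorem 1

**Step 1)** *Construct large orthogonal plans.*

Take $\phi$ and $\psi=\phi+\theta$ independent and uniform on $\mathbb T$. Let $n=2^j$ and $N=\lceil n^2\log^3n\rceil$. Divide $[0,\frac12)$ into $2n$ arcs of length $\ell=1/(4n)$.

For one such arc $I$, let $Y_I$ count the primes $p\in(N/2,N]$ with $p\phi\in I$ and $p\psi\in I$. By Chebyshev's estimate, its mean satisfies $\mu\ge cj^2$ for large $j$.

Every fold of $\mathbf 1_I-\ell$ has mean zero and takes at most two values, which differ by 1. Its norm is therefore at most $\frac12$. For distinct primes $p,p'$, Lemma 1 gives

$$
\Pr(p\phi\in I,\ p'\phi\in I)=\ell^2+e,\qquad |e|\le\frac1{4pp'} .
$$

The corresponding two summands of $Y_I$ have covariance $(\ell^2+e)^2-\ell^4\le|e|$. Hence $\operatorname{Var}Y_I\le\mu+1$, and $\Pr(Y_I=0)\le2/\mu$ for large $j$.

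By Markov's inequality, the probability that more than $n$ arcs have $Y_I=0$ is at most $4/\mu$. This is summable in $j$. Almost surely, for all large $j$, we can therefore choose one prime for each of $n$ arcs. These primes have $A_p\subset I$, so they form an orthogonal plan by (3). Monotonicity gives the upper bound for all large $n$.

**Step 2)** *Divide the frequencies into cells.*

We turn to the lower bound. Fix $\varepsilon>0$, let $N$ be large, and let $\theta$ be irrational. Write $w(b)=|b\theta|_{\mathbb T}$. The *scale* of $b$ is the power of two $u$ with $u/2<w(b)\le u$.

Two odd integers lie in the same *cell* if all of the following hold:

- they have the same scale $u$;
- their values $\sigma_b$ have the same sign;
- their points $b\phi$ lie in the same member of a fixed partition of $\mathbb T$ into half-open arcs of length $u/4$.

There are at most $8/u$ cells of scale $u$. If $b,b'$ lie in one cell, then

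$$
|A_b\cap A_{b'}|>u/4,\qquad |A_b\cap(A_{b'}+\tfrac12)|<u/4 .
$$

By (3), $\langle v_b,v_{b'}\rangle>0$. Thus *an orthogonal plan inside one cell has no two coprime elements.*

**Step 3)** *Prove a weighted packing inequality.*

Define $W(1)=1$ and, for $b>1$,

$$
W(b)=\min_{m\mid b,\ m>1}\ m^{-\varepsilon}\max\{1/m,\ w(b/m)\}\,W(b/m). \tag{4}
$$

We claim that every orthogonal plan $B\subset[N]$ of rough integers inside one cell satisfies

$$
\sum_{b\in B}W(b)\le1. \tag{5}
$$

We induct on $\max B$. If $1\in B$, then $B=\{1\}$ by Step 2, and (5) holds. Otherwise, take $G$ from Lemma 2 with $r=2$. Each $m\in G$ is rough, so $m>y$. The set $B^m=\{c:mc\in B\}$ is again an orthogonal plan of rough integers, with a smaller maximum.

Let $u$ be the scale of $B$, and let $c\in B^m$. Either $w(c)\ge1/(2m)$, or $w(c)=w(mc)/m\in(u/(2m),u/m]$. Hence $B^m$ meets only $O(\log m)$ scales $u'$. Each of them satisfies $u'\ge w(c)\ge w(mc)/m>u/(2m)$.

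The points $c\phi$ lie in $m$ arcs of length $u/(4m)<u'/2$. Each such arc meets at most three members of the partition at scale $u'$. So $B^m$ meets at most

$$2\min\{3m,\,4/u'\}\le 8\min\{m,\,1/u'\}$$

cells of scale $u'$. On these cells, $\max\{1/m,w(c)\}\le1/\min\{m,1/u'\}$. Applying (4) and then the induction hypothesis in each cell gives

$$
\sum_{c\in B^m}W(mc)\le m^{-\varepsilon}\,O(\log m)\le m^{-\varepsilon/2}\le R^{-\Omega(m)} .
$$

The last two inequalities hold for large $N$, because $m>y$ and $\log R/\log y\to0$. Summing over $m\in G$ proves (5).

For uniform $\theta$, the probability that $w(b)<N^{-2}$ for some $b\le N$ is at most $2/N$. Almost surely, this does not occur for large $N=2^j$. Only $O(\log N)$ scales are then present. Summing (5) over the cells shows that every orthogonal plan $B\subset[N]$ of rough integers satisfies

$$
\sum_{b\in B}w(b)W(b)=O(\log N). \tag{6}
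$$

**Step 4)** *Bound the reciprocal weights.*

Let $\theta$ be uniform on $\mathbb T$, and put

$$
Z_N=\sum_{b\le N,\ b\text{ rough}}\frac1{\max\{w(b),N^{-2}\}\,W(b)} .
$$

Consider the divisor chains $b=c_0>c_1>\dots>c_k=1$, with ratios $m_i=c_{i-1}/c_i$. By (4), $1/W(b)$ is the maximum over these chains of

$$
\prod_{i=1}^km_i^{\varepsilon}\min\{m_i,\,1/w(c_i)\}.
$$

We bound this maximum by the sum over all chains. Fix one chain. Given $c_{i-1}\theta$ modulo 1, the earlier points are determined, and $c_i\theta$ is uniform on $m_i$ equally spaced points. The conditional mean of $\min\{m_i,1/w(c_i)\}$ is therefore $O(\log m_i)$, which is at most $m_i^\varepsilon$ since $m_i>y$.

The mean of $1/\max\{w(c_0),N^{-2}\}$ is $O(\log N)$. So each chain contributes $O(N^{2\varepsilon}\log N)$ to $\mathbb EZ_N$. The number of chains with $c_0\le N$ rough is at most

$$
N^{1+\varepsilon}\sum_{k\ge0}\Big(\sum_{m>y}m^{-1-\varepsilon}\Big)^k\le2N^{1+\varepsilon}.
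$$

Hence $\mathbb EZ_N=O(N^{1+3\varepsilon}\log N)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $Z_N\le N^{1+4\varepsilon}$ for all large $N=2^j$. The Cauchy–Schwarz inequality and (6) now give

$$
|B|^2\le Z_N\sum_{b\in B}w(b)W(b)=O(N^{1+4\varepsilon}\log N).
$$

Apply Lemma 3, pass to all $N$ by monotonicity, and let $\varepsilon\to0$ along a sequence. Every orthogonal plan in $[N]$ has size at most $N^{1/2+o(1)}$. This holds for almost every $\theta$ and every $\phi$. ∎

### D. Proof of Theorem 2

Call a plan in $[N]$ *quiet* if all its crosstalk is smaller than $1/(4SN^2)$ in absolute value. Put $r=16S^2$.

**Step 1)** *A quiet plan has no $r$ pairwise coprime odd elements.*

Suppose it has. Their folds have norm at least 1 and total variation at most $2S$. Lemma 4 with $K=2S^2$ gives $\sum_{i,j}\langle u_i,u_j\rangle^2\ge2r$. The diagonal contributes $r$, so some $i\ne j$ have

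$$|\langle u_i,u_j\rangle|\ge r^{-1/2}=\frac1{4S}.$$

Since $\eta_d=1$, (2) gives $|\Gamma|\ge1/(4SN^2)$, a contradiction.

**Step 2)** *Remove the coprimality assumption.*

This step adapts Erdős's use of sunflowers for equal pairwise gcds [11], with the strength of the bound of Alweiss, Lovett, Wu and Zhang [12]. Related ideas appear in work on disjoint progressions [13].

We claim that every quiet plan $B$ of rough integers satisfies $\sum_{b\in B}R^{-\Omega(b)}\le2$. Apply Lemma 2 to $B\setminus\{1\}$. Each $B^m=\{c:mc\in B\}$ is quiet and rough, so induction on $\max B$ gives

$$
\sum_{b\in B}R^{-\Omega(b)}\le1+\sum_{m\in G}R^{-\Omega(m)}\sum_{c\in B^m}R^{-\Omega(c)}\le2 .
$$

Thus $|B|\le2R^{2\log N/\log\log N}$, where $R=16C_0S^2\log\log N$. Lemma 3 gives the stated bound on the size of a quiet plan. Orthogonal plans are quiet and $N\ge n$, so the bound on $N_d(n)$ follows. ∎

### E. Proof of Theorem 3

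Constants here may depend on $d$. Let $d$ have jumps $\Delta_j\neq0$ at distinct points $t_j$, and set
$$\delta(a)=\min_{j\ne l}|a(t_j-t_l)|_{\mathbb T}.$$
We use three facts.

(i) *We have $\|v_a\|^2\ge c\,\delta(a)$.* If $\delta(a)>0$, then on one side of a jump $\Delta_j$ we have $|v_a|\ge|\Delta_j|/2$ along an arc of length at least $\delta(a)$.

(ii) *If $|(a-b)t_j|_{\mathbb T}\le\tau$ for all $j$, then $\|v_a-v_b\|^2=O(\tau)$.* Indeed, $v_a(t)=\sum_j\Delta_j(\frac12-\{t-at_j\})$, and shifting a sawtooth by at most $\tau$ changes it by at most $\sqrt\tau$ in norm.

(iii) *If $0<\tau<|\beta|_{\mathbb T}$, the set $\{u\in[N]:|u\beta|_{\mathbb T}\le\tau\}$ either has at most $4\tau N+2$ elements or consists of multiples of one integer $q_\beta\in[2,N]$.* To see this, consider the lattice points $(u,k)$ with $0\le u\le N$ and $|u\beta-k|\le\tau$. They lie in a parallelogram of area $2\tau N$ and include the origin. If they are not collinear, Pick's theorem gives the count. Otherwise, unless the origin is the only one, they are multiples of a primitive vector in the parallelogram. Its first coordinate cannot be $0$ or $1$.

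*Proof of (b).* Put $\tau=N^{-1/2}$. Applying (iii) to each $\beta=t_j-t_l$ shows that a pairwise coprime plan has $O(\sqrt N)$ elements with $\delta(a)\le\tau$. The remaining folds are orthogonal, have bounded variation, and satisfy $\|v_a\|^2\ge c\tau$. Lemma 4, with $K$ of order $1/\tau$, shows that there are $O(\sqrt N)$ of them.

*Proof of (a).* Put $Q=\lceil N^{2/(2S+1)}\rceil$ and $\tau=Q^{-1/2}$. Dirichlet's theorem gives $q\le Q^S$ with $|qt_j|_{\mathbb T}\le1/Q$ for all $j$.

Let $C_1$ be a sufficiently large constant, and apply (iii) with tolerance $C_1\tau$ to each $\beta=t_j-t_l$. Let $q^*=N^{O(1)}$ be the product of $q$ and all the resulting integers $q_\beta$.

Write each frequency of an orthogonal plan as $hu$, where $\gcd(u,q^*)=1$ and every prime factor of $h$ divides $q^*$. For every $\varepsilon>0$, the number of possible $h$ is at most

$$
N^\varepsilon\prod_{p\mid q^*}(1-p^{-\varepsilon})^{-1}=O_\varepsilon\big((Nq^*)^\varepsilon\big).
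$$

It is therefore $N^{o(1)}$. Fix $h$. The corresponding integers $u$ form an orthogonal plan, and by (iii) only $O(\tau N)$ of them have $\delta(u)\le C_1\tau$.

Classify the others by $u\bmod q$ and by $\lfloor u/(\tau qQ)\rfloor$. There are at most $\tau N+q$ classes. Suppose distinct elements $\gamma a,\gamma b$ lie in one class, with $\gcd(a,b)=1$. Since $\gamma$ is coprime to $q$, we have $q\mid a-b$. Also $|a-b|<\tau qQ/\gamma$. Hence

$$|(a-b)t_j|_{\mathbb T}\le\tau/\gamma\quad\text{for all }j.$$

Orthogonality, together with (i) and (ii), gives

$$
c\,\delta(a)\le\|v_a\|^2\le\|v_a-v_b\|^2=O(\tau/\gamma).
$$

Thus $\delta(\gamma a)\le\gamma\,\delta(a)\le C_1\tau$, a contradiction. Each class therefore has at most one element, and

$$
n\le N^{o(1)}(\tau N+Q^S)=N^{2S/(2S+1)+o(1)}.\qquad∎
$$

### F. Proof of Proposition 3

We adapt an iteration of Nazarov and Olevskii [14]. Set $d_1=\frac12\cos2\pi t$ and $D_1=1$. For $k\ge2$, choose an integer $M_k\ge5D_{k-1}$ and put

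$$
d_k=d_{k-1}+\tfrac12(1-d_{k-1}^2)\cos(2\pi M_kt),\qquad D_k=M_k+2D_{k-1}.
$$

By induction, $|d_k|\le1$ and $d_k$ has degree at most $D_k$. The positive frequencies of the $k$th increment lie in the block $[M_k-2D_{k-1},D_k]$. We take $\{1\}$ as the first block. Frequencies in different blocks differ by a factor of at least 3.

The increments are orthogonal, have mean zero, and have squared norms $\frac18\|1-d_{k-1}^2\|^2$. These sum to at most 1. Hence $d_k$ converges in $L^2$ to a waveform $d$ with $d^2=1$ almost everywhere.

Suppose distinct $\kappa,\kappa'\in(N/2,N]$ are correlated. Then $\kappa m=\kappa'm'$ for distinct positive frequencies $m,m'$ of $d$. Their ratio is below 2, so they lie in the same block $k\ge2$, and

$$
\frac1N\le\frac{|\kappa-\kappa'|}{\kappa}=\frac{|m-m'|}{m'}\le\frac1{N_k},\qquad N_k:=\frac{M_k-2D_{k-1}}{4D_{k-1}} .
$$

So each $\kappa$ is correlated with at most $\sum_{k:\,N_k\le N}(4D_{k-1}+1)^2$ others. Choose the $M_k$ successively so that $N_k$ increases to infinity and

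$$\chi(N_k)\ge4\sum_{i=2}^k(4D_{i-1}+1)^2 .$$

Each $\kappa$ is then correlated with at most $\chi(N)/4$ others. Greedy selection gives an orthogonal plan of size at least $(N/2)/(1+\chi(N)/4)$, which is at least $N/\chi(N)$ once $\chi(N)\ge4$. ∎
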